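# Determining the Mixing Time of Biased Riffle Shuffles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the biased riffle shuffle of Huang and Guestrin, a deck of $n$ cards is cut in two. Cards then fall from the upper and lower piles with probabilities proportional to $\alpha$ and $1-\alpha$ times the number remaining in each. We ask how many repetitions randomize the deck. For $\alpha$ bounded away from $0$ and $1$ and piles of comparable size, we show that the answer has order $(n^\varepsilon-1)/\varepsilon$, where $\varepsilon=\max\{0,(1-2\alpha)/\alpha\}$ and the expression means $\log n$ at $\varepsilon=0$. Thus a fixed bias in one direction preserves the classical logarithmic mixing time, while any fixed bias in the other makes it a power of $n$. Whenever mixing is slower than logarithmic, we also find the exact asymptotics. For fixed $\alpha<1/2$ there is no cutoff, and the total variation distance converges to the tail of the explosion time of an explicit birth process. When $\varepsilon\to0$ and $\varepsilon\log n\to\infty$, there is cutoff, at time $n^\varepsilon/\varepsilon$ for equal piles.

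## 1. Introduction

The riffle shuffle is the usual way of randomizing a deck of cards, and it is very efficient. In the standard model, where each pile releases its next card with probability proportional to its size, about $\frac32\log_2 n$ shuffles suffice (Bayer and Diaconis, 1992). The logarithmic order survives uneven cuts. Much less is understood about changing the way the cards fall, because the interleavings then cease to be equally likely.

One of the simplest such changes comes from the statistics of rankings. To express a preference for one group of items over another, Huang and Guestrin (2010) multiplied the two drop rates by $\alpha$ and $1-\alpha$. They used these *biased riffle shuffles* as factors in riffle independent models and gave a recursion for their Fourier transforms. The same rule describes a dealer with one thumb faster than the other. In this paper we ask how many times such a dealer must shuffle.

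The answer depends on which thumb is faster. If the upper pile is the slow one, its last cards tend to land back on top of the deck, where they stay for a long time. This gives an easy lower bound. Our main task is to prove that, whenever this delay is more than logarithmic, it is to leading order the only obstacle to mixing all $n!$ arrangements.

Our contributions, in the order in which they appear, are as follows.

- Sections 2 and 3 define the model and derive lower bounds from the motion of the top card.
- Sections 4 and 5 reduce mixing of the whole deck to linear inequalities on pairs of positions, and construct weights that these inequalities contract.
- Section 6 determines the order of the mixing time, uniformly across the transition at $\alpha=1/2$ (Theorem 12). It is $O(\log n)$ exactly when $(\frac12-\alpha)\log n$ is bounded above.
- Section 7 finds the limit of the total variation distance for every fixed $\alpha<1/2$ (Theorem 13). For $\alpha=1/3$ and equal piles, the distance after $sn$ shuffles tends to
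$$1-\prod_{k\ge1}\left(1-e^{-4ks}\right)^3 .$$
- Section 8 proves cutoff in the remaining slow regime (Theorem 15). Hence, when mixing is slower than logarithmic, cutoff occurs if and only if $\alpha\to1/2$.

Section 9 discusses related work. The Appendix proves three estimates for a single shuffle.

## 2. Biased riffle shuffles: definitions and examples

Number the positions $1,\dots,n$ from the top, and write $[k]=\{1,\dots,k\}$. The top $p$ cards form the *left* pile and the other $q=n-p$ form the *right* pile.

**Definition 1** (Huang and Guestrin, 2010, Section 3.3)**.** The *biased riffle shuffle* fills positions $n,n-1,\dots,1$ in that order. When $a$ left cards and $b$ right cards remain, the lowest left card falls with probability $\alpha a/(\alpha a+(1-\alpha)b)$. Otherwise the lowest right card falls. We write $\tau(k)$ for the new position of the card that was in position $k$.

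Let $\sigma_t=\tau_t\cdots\tau_1$ be a product of independent shuffles. Let $d(t)$ be the total variation distance of its law from the uniform distribution on $S_n$, and let $t_{\rm mix}=\min\{t:d(t)\le1/4\}$. Set
$$
r=\frac{1-\alpha}{\alpha},\qquad \varepsilon=\max(r-1,0),\qquad \omega_k=(k/n)^\varepsilon .
$$
Two time scales will appear:
$$
T=\frac{p^r}{q},\qquad T_*=\sum_{k=1}^n\frac1{k\omega_k}.
$$

**Standing assumptions.** We fix $\Lambda>1$ and assume that $r$ and $p/q$, which may depend on $n$, lie in $[1/\Lambda,\Lambda]$. The positive constants $c,C$ depend only on $\Lambda$ and may change from line to line. The notation $\asymp$ means equality up to such constants, and $n$ is always sufficiently large. Put $\delta_0=1/(4\Lambda+4)$, so that $\min(p,q)\ge4\delta_0n$.

Comparison with an integral gives $T_*\asymp(n^\varepsilon-1)/\varepsilon$. For $r\ge1$ we have $T\asymp n^\varepsilon$.

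### 2.1 Description by words

Encode a shuffle by the word $w\in\{\mathsf L,\mathsf R\}^n$ whose $k$th letter names the pile that fills position $k$. Let $L_k$ and $R_k$ count the two letters among $w_1,\dots,w_k$, and put $D_k=L_k+rR_k$. These counts are determined by $w_{k+1},\dots,w_n$. Definition 1 and the resulting probability $m(w)$ of a word read
$$
\mathbb P(w_k=\mathsf L\mid w_{k+1},\dots,w_n)=\frac{L_k}{D_k},
\qquad
m(w)=\frac{p!\,q!\,r^q}{\prod_{k=1}^nD_k}. \tag{2.1}
$$
We write $\pi_k=\mathbb P(w_k=\mathsf R)$.

The card that lands in position $k$ came from position $k'=\tau^{-1}(k)$. This equals $L_k$ if $w_k=\mathsf L$, and $p+R_k$ otherwise. Tracing a position back through $t$ independent shuffles gives a Markov chain $k^{(t)}$. When we trace two positions, we use the same shuffles for both.

The next lemma collects what we need to know about individual letters.

**Lemma 2.** *Let $E$ be an event prescribing the letters at some positions other than $k$.*

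*(a) If $E$ involves at most two positions, then $\mathbb P(w_k=\mathsf R\mid E)\ge c\omega_k$ and $\mathbb P(w_k=\mathsf L\mid E)\ge c(k/n)^\Lambda$. If $r\ge1$, the second probability is at least $c$.*

*(b) Suppose that $k$ and all the positions in $E$ are at most $K\le\delta_0n$. If $r\ge1$, the conditional odds of $w_k=\mathsf R$ against $w_k=\mathsf L$ are at most $C(K/n)^{1-1/r}$. If $r\le1$, the odds of $\mathsf L$ against $\mathsf R$ are at most $C(K/n)^{1-r}$.* (Proof in Appendix.)

### 2.2 Description by random points

Equation 2.1 describes a race among $p$ exponential clocks of rate $\alpha$ and $q$ clocks of rate $1-\alpha$. Apply $t\mapsto e^{-\alpha t}$ to the ringing times. We obtain $p$ uniform *left points* in $[0,1]$ and $q$ *right points* with distribution function $x^r$, all independent. Their labels, read in increasing order, form $w$.

Let $U_k$ be the $k$th smallest left point. For $k\le p$, the displacement $\tau(k)-k$ is the number of right points below $U_k$. Given $U_k$, it is therefore $\mathrm{Binomial}(q,U_k^r)$. Define
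$$\lambda_k=\frac{\Gamma(k+r)}{\Gamma(k)}.$$
For $r\ge1$, the beta integral and log-convexity of $\Gamma$ give
$$
\mathbb E R_k\le\mathbb E[\tau(k)-k]=\lambda_k\frac{q\,\Gamma(p+1)}{\Gamma(p+1+r)}
\le\frac{\lambda_k}{T}\le(1+r)^\varepsilon\frac{k^r}{T}. \tag{2.2}
$$

**Example 3** (A thumb twice as fast)**.** Take $n=52$, $p=26$ and $\alpha=1/3$, so that $r=2$. By Equation 2.2, a shuffle moves the top card with probability at most $13/189$. Hence $d(t)\ge(176/189)^t-1/52$, which still exceeds $1/4$ at $t=18$. In the standard model, eight shuffles bring the distance below $1/4$.

## 3. Following the top card

For $r>1$, Equation 2.2 says that a card near the top, in position $k$, descends at a speed of about $\lambda_k/T$. The sum $\sum_k1/\lambda_k$ converges, so on the time scale $T$ the card should behave like an explosive birth process. With $\mathbf e_1,\mathbf e_2,\dots$ independent standard exponential variables, put
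$$
\zeta_K=\sum_{k=1}^K\frac{\mathbf e_k}{\lambda_k},\qquad \zeta=\sum_{k=1}^\infty\frac{\mathbf e_k}{\lambda_k}.
$$
When $r$ converges as $n\to\infty$, we define these variables using its limit.

**Proposition 4.** *Let $Z_t=\sigma_t(1)$ be the position of the original top card.*

*(a) We have $t_{\rm mix}\ge cT_*$.*

*(b) Suppose $r$ tends to a limit greater than $1$. For fixed $K$, the first exit time of $Z$ from $[K]$, divided by $T$, converges in law to $\zeta_K$.*

*(c) Suppose $\varepsilon\to0$ and $\varepsilon\log n\to\infty$. Then $d(\lfloor(1-h)T/\varepsilon\rfloor)\to1$ for each $h\in(0,1)$.*

*Proof.* (a) For $r\le1$ it suffices to note that $\sigma_t$ takes at most $2^{nt}$ values.

For $r>1$, let $K=\lfloor\delta_0n\rfloor$ and $\Theta(k)=\sum_{l<k}1/(l\omega_l)$. The function $\Theta$ is concave, so by Equation 2.2 the expected increment of $\Theta(Z_t)$ is at most $C$ while $Z_t\le K$. Also $\Theta(K+1)\ge(K/n)T_*$. The probability of leaving $[K]$ by time $t$ is thus at most $Ct/T_*$. It follows that $d(t)\ge1-K/n-Ct/T_*$, and $K/n\le1/8$.

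(b) For fixed $k$, the displacement $\tau(k)-k$ has mean $(1+o(1))\lambda_k/T$. Its second factorial moment is at most $q^2\,\mathbb EU_k^{2r}=O(T^{-2})$. So, with probability tending to one, the card leaves $[K]$ by $K$ unit jumps. Its geometric holding times, divided by $T$, converge to independent exponentials of rates $\lambda_1,\dots,\lambda_K$.

(c) For $t\le(1-h)T/\varepsilon$, put $\ell_t=(1-(1+h)\varepsilon t/T)^{-1/\varepsilon}$. Then $\ell_t/\varepsilon\le h^{-2/\varepsilon}/\varepsilon=n^{o(1)}$. Convexity of $\log\ell_t$ gives $\ell_{t+1}/\ell_t\ge1+(1+h)\ell_t^\varepsilon/T$. While $Z_t\le\ell_t/\varepsilon$, Equation 2.2 gives
$$
\mathbb E[Z_{t+1}\mid Z_t]\le Z_t\left(1+\Big(\frac{1+r}{\varepsilon}\Big)^{\varepsilon}\frac{\ell_t^\varepsilon}{T}\right).
$$
Since $((1+r)/\varepsilon)^\varepsilon\to1$, the process $Z_t/\ell_t$, stopped when it exceeds $1/\varepsilon$, is a supermartingale. It starts at $1$, so it exceeds $1/\varepsilon$ with probability at most $\varepsilon$. The card therefore stays in the top $n^{o(1)}$ positions with probability tending to one. ∎

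## 4. Exploiting approximate exchangeability

For upper bounds, we measure how well one can detect a rearrangement applied to the shuffled deck. For $g\in S_n$, let $\rho_t(g)$ be the total variation distance between the laws of $g\sigma_t$ and $\sigma_t$. We use three elementary facts:

- The triangle inequality gives $\rho_t(g\tilde g)\le\rho_t(g)+\rho_t(\tilde g)$.
- Multiplying on the right by an independent shuffle shows that $\rho_t(g)$ is nonincreasing in $t$.
- Averaging over $g$ gives $d(t)\le\max_g\rho_t(g)$.

For transpositions we write
$$x_t(i,j)=\rho_t((i\ j)),\qquad y_t(k)=x_t(k,k+1).$$
A permutation $g$ fixing $1,\dots,K$ is a product of transpositions $(i\ j)$ with $K<i<j$, at most one for each $i$. A transposition is in turn a product of adjacent ones. Thus, for such $g$ (including the case $K=0$) and for $i<j$,
$$
\rho_t(g)\le\sum_{K<i<n}\max_{j>i}x_t(i,j),\qquad x_t(i,j)\le2\sum_{k=i}^{j-1}y_t(k). \tag{4.1}
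$$

Under uniform interleaving, swapping two neighbors that came from different piles cannot be detected. Under biased interleaving, such a swap changes only one factor of the product in Equation 2.1. This leads to the following recursions.

**Lemma 5.** *For all $t\ge0$,*
$$x_{t+1}(i,j)\le\mathbb E\,x_t(i',j'), \tag{4.2}$$
$$
y_{t+1}(k)\le\mathbb E[y_t(k');\,w_k=w_{k+1}]
+\frac{\Lambda|r-1|}{k}\,\mathbb E[x_t(L_{k+1},p+R_{k+1});\,w_kw_{k+1}=\mathsf{LR}]. \tag{4.3}
$$

*Proof.* Inequality 4.2 follows by conditioning on the last shuffle $\tau$, because $(i\ j)\tau=\tau(i'\ j')$.

For Inequality 4.3, let $s=(k\ \,k+1)$ and let $\nu$ be the law of $\sigma_t$. We must bound the norm of $\sum_\tau m(\tau)(s\tau\nu-\tau\nu)$. If $w_k=w_{k+1}$, then $(k+1)'=k'+1$, and the corresponding term has norm $m(\tau)y_t(k')$.

The other terms come in pairs $\tau,s\tau$, whose words have $\mathsf{LR}$ and $\mathsf{RL}$ in positions $k,k+1$. Such a pair contributes $(m(\tau)-m(s\tau))(s\tau\nu-\tau\nu)$, which has norm
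$$|m(\tau)-m(s\tau)|\;x_t(L_{k+1},p+R_{k+1}).$$
The two words have the same $D_l$ for $l\ne k$. Their values of $D_k$ differ by $|r-1|$ and are both at least $k/\Lambda$. Hence $|m(\tau)-m(s\tau)|\le\Lambda|r-1|\,m(\tau)/k$. ∎

Inequality 4.3 bounds adjacent swaps using distant ones, and Equation 4.1 goes the other way. Combining them immediately would lose too large a constant. We therefore apply Equation 4.1 only after the two positions have come close together.

**Lemma 6.** *For every $\delta_1>0$ there are $J\ge1$ and $c_1>0$, depending only on $\delta_1$ and $\Lambda$, such that for all large $n$ and all $i<j$ the event*
$$G=\{p<i^{(J)}<j^{(J)}\le i^{(J)}+\delta_1n\}$$
*has probability at least $c_1\omega_i^2$.* (Proof in Appendix.)

**Definition 7.** A *state* is either an unordered *pair* $\{i,j\}$ of positions or a *gap* $k\in[n-1]$. Its *level* is $\min(i,j)$ or $k$, respectively. Let $F_t$ be the function on states that equals $x_t$ on pairs and $y_t$ on gaps.

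Define a positive linear operator $\mathcal L$ on functions of states as follows. At a gap $k$, let $\mathcal Lf$ be the right side of Inequality 4.3 with $f$ in place of $F_t$. At a pair $i<j$, let
$$
\mathcal Lf(i,j)=\mathbb E\big[f(i^{(J)},j^{(J)});\,G^c\big]+2\,\mathbb E\Big[\sum_{k=i^{(J)}}^{j^{(J)}-1}f(k);\,G\Big].
$$

Lemma 5, Equation 4.1 and monotonicity in $t$ now give
$$F_{t+J}\le\mathcal LF_t,\qquad F_t\le1. \tag{4.4}$$

## 5. Contracting weights

### 5.1 Weights for one position

Our weights are built from the nonincreasing function
$$v(k)=\prod_{l=k}^{n-1}\Big(1+\frac\gamma l\Big)\asymp(n/k)^\gamma ,\qquad 0\le\gamma\le\Lambda.$$
For $r>1$, define
$$
\gamma_*=\begin{cases}1+\chi\varepsilon,&r\le3/2,\\ r-1/4,&r>3/2,\end{cases}
$$
where $\chi\in(0,1/2]$ is the constant in the next lemma. We call $\gamma$ *admissible* if $\varepsilon+1/4\le\gamma\le\gamma_*$, and we call $\mu=(r-\gamma)/(2r)$ its *margin*. Note that $\mu\ge c\varepsilon$ and $\gamma_*\ge1+c\varepsilon$. For $r\le1$, we declare only $\gamma=0$ admissible and give it margin $\mu=1$.

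**Lemma 8.** *For sufficiently small constants $\chi$ and $\delta$, the following hold for all $r>1$ and all admissible $\gamma$.*

*(a) If $k\le\delta n$, then $\mathbb E[v(L_k);\,w_k=\mathsf L]\le(1-\mu\pi_k)v(k)$.*

*(b) If $k\le\delta n$, then $\mathbb E[v(L_k+1)\mid w_k=\mathsf R]\le Cv(k)$.*

*(c) If $k>\delta n$, then $\mathbb E\,v(L_k+1)\le C$.*

*(d) For all $k$ and all $t\ge1$, we have $\mathbb E\,v(k^{(t)})\le(1-c\mu\omega_k)v(k)+Ct$.* (Proof in Appendix.)

### 5.2 Weights for pairs and gaps

**Proposition 9.** *One can choose $\delta_1$, and hence $J$, depending only on $\Lambda$, so that the following holds. For every admissible $\gamma$ there is a function $W_\gamma$ on states such that, at level $k$,*
$$
W_\gamma\asymp k^{-\gamma}\ \text{ on pairs},\qquad W_\gamma\asymp k^{-\gamma-1}\ \text{ on gaps},\qquad \mathcal LW_\gamma\le(1-c\mu\omega_k)W_\gamma .
$$

*Proof.* Put $z(k)=v(k+1)/k$. We take $W_\gamma=n^{-\gamma}W$, where
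$$
W(k)=\frac Bn+z(k),\qquad W(i,j)=\eta\big(1+\xi v(i)+\xi v(j)\big),\qquad \eta,\xi\le1 .
$$
We choose the constants in the order $\delta,\eta,B,\delta_1,\xi$, each depending only on $\Lambda$. The two size estimates are then immediate, so it remains to prove contraction.

*Gaps.* Write
$$\mathcal LW(k)=\frac Bn\,\mathbb P(w_k=w_{k+1})+I_{\mathsf{LL}}+I_{\mathsf{RR}}+I_{\mathsf{LR}}.$$
Here $I_{\mathsf{LL}}$ and $I_{\mathsf{RR}}$ are the expectations of $z(k')$ on the events $w_kw_{k+1}=\mathsf{LL}$ and $\mathsf{RR}$. The term $I_{\mathsf{LR}}$ comes from the last term of Inequality 4.3.

On $\mathsf{LL}$ we have $z(k')=v(L_{k+1})/L_k$, and Equation 2.1 cancels this denominator. On $\mathsf{RR}$ we have $k'>p$. Finally, $W(i,j)\le C\eta\,v(i+1)$ for $i<j$. Thus
$$
I_{\mathsf{LL}}\le\frac{\mathbb E[v(L_{k+1});\,w_{k+1}=\mathsf L]}{\min(1,r)\,k},\qquad I_{\mathsf{RR}}\le\frac{C\pi_{k+1}}n,
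$$
$$
I_{\mathsf{LR}}\le\frac{C\eta|r-1|}{k}\,\mathbb E[v(L_{k+1}+1);\,w_{k+1}=\mathsf R].
$$
There are three cases.

1. *$r>1$ and $k+1\le\delta n$.* Lemma 8(a,b) gives $I_{\mathsf{LL}}\le(1-\mu\pi_{k+1})z(k)$ and $I_{\mathsf{LR}}\le C\eta\varepsilon\pi_{k+1}z(k)$. Since $\mu\ge c\varepsilon$, a small $\eta$ makes their sum at most $(1-\mu\pi_{k+1}/2)z(k)$. Lemma 2(a) gives $\mathbb P(w_k\ne w_{k+1})\ge c\pi_{k+1}$. For large $B$, half of the resulting decrease in the term $B/n$ absorbs $I_{\mathsf{RR}}$. Hence $\mathcal LW(k)\le(1-c\mu\pi_{k+1})W(k)$, and $\pi_{k+1}\ge c\omega_k$.

2. *$r\le1$ and $k+1\le\delta n$.* Here $v\equiv1$. By Lemma 2, $\mathbb P(w_{k+1}=\mathsf L)\le\min(1-c_0,\,C\delta^{1-r})$ for some constant $c_0>0$. Use the first bound if $r\ge1-c_0/2$, and the second, with $\delta$ small, otherwise. Either way, $I_{\mathsf{LL}}\le(1-c_0/2)/k$. Also $I_{\mathsf{RR}}+I_{\mathsf{LR}}\le C(\delta+\eta)/k$. For small $\delta$ and $\eta$ we get $\mathcal LW(k)\le W(k)-c_0/(4k)$. This suffices because $W(k)\le(B+1)/k$.

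3. *$k+1>\delta n$.* The three terms $I$ sum to at most $C/n$, by Lemma 8(c) if $r>1$ and trivially otherwise. Lemma 2(a) gives $\mathbb P(w_k\ne w_{k+1})\ge c$. So $\mathcal LW(k)\le(1-c)W(k)$ for large $B$.

*Pairs.* For $k>p$ we have $W(k)\le(B+C)/n$. Choose $\delta_1$ so that $2\delta_1(B+C)\le\eta/2$. On the event $G$, the operator $\mathcal L$ then replaces a pair of weight at least $\eta$ by gaps of total weight at most $\eta/2$. By Lemma 6, for $i<j$,
$$\mathcal LW(i,j)\le\mathbb E\,W(i^{(J)},j^{(J)})-\eta c_1\omega_i^2/2 .$$
For $r\le1$ the pair weights are constant, and we are done.

For $r>1$, let $c_2,C_2$ be the constants of Lemma 8(d). Then
$$
\mathcal LW(i,j)\le W(i,j)-\eta\xi\big(c_2\mu\omega_iv(i)-2C_2J\big)-\eta c_1\omega_i^2/2. \tag{5.1}
$$
If $c_2\mu\omega_iv(i)\ge4C_2J$, the decrease is at least $\eta\xi c_2\mu\omega_iv(i)/2$.

Otherwise, the bounds $\omega_iv(i)\ge c(n/i)^{1/4}$ and $\mu\ge c\varepsilon$ force $i/n\ge(c\varepsilon/J)^4$. Therefore $\omega_i\ge(c\varepsilon/J)^{4\varepsilon}\ge c_3$, where $c_3>0$ does not depend on $\varepsilon$. Choose $\xi$ with $4\xi C_2J\le c_1c_3^2$. The last term of Equation 5.1 then absorbs $2\eta\xi C_2J$, and the same lower bound on the decrease holds. Since $W(i,j)\le3\eta v(i)$, the proof is complete. ∎

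### 5.3 Iterating the contraction

Let $r>1$. An exponent well below $r$ has a good margin. However, Equation 4.1 needs an exponent above $1$ to give a convergent sum. For $r$ near $1$ no exponent has both properties, so we need a way to pass from one exponent to another.

For real $K\in[1,n]$, put
$$
T(K)=\sum_{j\ge0:\ 2^jK\le n}\frac1{\omega_{2^jK}} .
$$
Then $T(1)\le CT_*$ and $T(K)\le CK^{-\varepsilon}\,T/\varepsilon$.

**Lemma 10.** *Let $r>1$, let $\gamma$ be admissible with margin $\mu$, and let $K\in[1,n]$.*

*(a) If $t\ge CT(K)/\mu$, then $F_t\le CK^{\gamma+1}W_\gamma$.*

*(b) If $F_t\le\psi W_\gamma$, then $F_{t+u}\le C\psi\exp(-c\mu un^{-\varepsilon})W_\gamma$ for all $u\ge0$.*

*(c) If $F_t\le\psi W_\gamma$ and $\gamma_*-\gamma\le1/2$, then $F_{t+u}\le C\psi K^{\gamma_*-\gamma}W_{\gamma_*}$ for all $u\ge CT(K)/\mu$.*

*Proof.* (a) Put $\psi_\kappa=C_0\kappa^{\gamma+1}$, with $C_0$ chosen so that $\psi_\kappa W_\gamma\ge1$ at all levels up to $\kappa$. If $F_t\le\psi W_\gamma$ and $\kappa\le n$, then
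$$F_{t+J}\le\max\{(1-c\mu\omega_\kappa)\psi,\ \psi_\kappa\}\,W_\gamma .$$
At levels at least $\kappa$ this follows from Proposition 9, and at smaller levels from $F_{t+J}\le1$. So $C/(\mu\omega_\kappa)$ shuffles reduce the coefficient from $\psi_{2\kappa}$ to $\psi_\kappa$. Apply this to the values $\kappa=2^jK\le n$ in decreasing order. For the largest of them, $2\kappa>n$, so the starting bound holds at time $0$.

(b) This follows from Equation 4.4 and $\omega_k\ge n^{-\varepsilon}$.

(c) Write $\Delta=\gamma_*-\gamma$. At levels up to $2\kappa$ we have $W_\gamma\le C\kappa^\Delta W_{\gamma_*}$. With $\theta=c\mu\omega_\kappa$, Proposition 9 therefore gives, at every state,
$$
\mathcal LW_\gamma\le(1-\theta)W_\gamma+\theta C\kappa^\Delta W_{\gamma_*},\qquad\mathcal LW_{\gamma_*}\le W_{\gamma_*}.
$$
Hence $\mathcal L^{\lceil1/\theta\rceil}W_\gamma\le\frac12W_\gamma+C\kappa^\Delta W_{\gamma_*}$.

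Apply this to $\kappa=2^jK$ in increasing order, for $j=0,\dots,j_0$, where $2^{j_0}K\le n<2^{j_0+1}K$. After at most $CT(K)/\mu$ applications of $\mathcal L$, the image of $W_\gamma$ is at most
$$
2^{-j_0-1}W_\gamma+C\sum_{j=0}^{j_0}2^{-j}(2^jK)^\Delta W_{\gamma_*}.
$$
Every level is below $2^{j_0+1}K$, so the first term is at most a constant times the last summand. Since $\Delta\le1/2$, the total is at most $CK^\Delta W_{\gamma_*}$. ∎

The exponent $\gamma_0=\gamma_*-1/4$ is admissible for every $r>1$, and its margin is at least $1/(8\Lambda)$. Applying parts (a) and (c) to it, with $K=(C/h)^{1/\varepsilon}$, gives the following.

**Corollary 11.** *Suppose $\varepsilon\log n\to\infty$. For each $h\in(0,1)$ there is $A=A(h,\Lambda)$ such that, for all large $n$,*
$$F_t\le e^{A/\varepsilon}\,W_{\gamma_*}\qquad\text{whenever } t\ge hT/\varepsilon.$$

## 6. Mixing I: the order of the mixing time

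**Theorem 12.** *Uniformly over $r,\ p/q\in[1/\Lambda,\Lambda]$,*
$$
t_{\rm mix}\asymp\begin{cases}\log n,&\alpha\ge1/2,\\[4pt] \dfrac{n^\varepsilon-1}{\varepsilon},\quad \varepsilon=\dfrac{1-2\alpha}{\alpha},&\alpha<1/2.\end{cases}
$$

*Proof.* The lower bound is Proposition 4(a).

If $r\le1$, then $F_0\le CnW_0$. Proposition 9 and Equations 4.1 and 4.4 give $d(t)\le Cn^2e^{-ct}$.

If $r>1$, let $S=n^{-\varepsilon}T_*=\sum_{k\le n}k^{-1-\varepsilon}$. Then $S\ge1$ and $S\asymp\min(1/\varepsilon,\log n)$. Apply the three parts of Lemma 10 in order, with $\gamma=\gamma_0$ and $K=1$, allowing $\lceil sT_*\rceil$ shuffles for part (b). For $t\ge(C+s)T_*$ we obtain $F_t\le Ce^{-csS}W_{\gamma_*}$. Since $\gamma_*\ge1+c\varepsilon$, Equation 4.1 yields
$$d(t)\le Ce^{-csS}\sum_{i\le n}i^{-\gamma_*}\le CSe^{-csS}.$$
For a sufficiently large constant $s$, this is below $1/4$ for every $S\ge1$. ∎

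The same estimates apply to the Fourier coefficient matrices computed by Huang and Guestrin. An eigenvalue $\theta$ at any nontrivial irreducible representation satisfies $|\theta|^t\le2d(t)$. Letting $t\to\infty$ gives $|\theta|\le\exp(-cn^{-\varepsilon})$. For $\alpha\ge1/2$, all of these eigenvalues are thus bounded away from the unit circle, uniformly in $n$.

## 7. Mixing II: the limit profile at a fixed bias

**Theorem 13.** *Suppose $r$ tends to a limit greater than $1$, as it does when $\alpha<1/2$ is fixed. Then, for every $t>0$,*
$$
d\big(\lfloor t\,p^r/q\rfloor\big)\longrightarrow\mathbb P(\zeta>t),
$$
*where $\zeta$ is the explosion time of the pure birth process started at $1$ with rates $\lambda_k=\Gamma(k+r)/\Gamma(k)$. In particular, there is no cutoff.*

*Proof.* Write $t_n=\lfloor tT\rfloor$. For each fixed $K$ we have $d(t_n)\ge\mathbb P(Z_{t_n}\le K)-K/n$. By Proposition 4(b), $\liminf d(t_n)\ge\mathbb P(\zeta_K>t)$, and this increases to $\mathbb P(\zeta>t)$ as $K\to\infty$. The upper bound has two steps.

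*Step 1: reduction to $K$ cards.* Fix $0<h<t$. Since $\varepsilon$ is bounded below, Corollary 11 gives constants $C_h$ and $b>0$, independent of $n$, such that
$$x_u(i,j)\le C_h\,i^{-1-b}\qquad(i<j,\ u\ge hT). \tag{7.1}$$
Let $H_K$ be the subgroup fixing each of $1,\dots,K$. By Equation 4.1, $\rho_u(g)\le C_hK^{-b}/b$ for all $g\in H_K$ and $u\ge hT$.

Take $u=\lceil hT\rceil$. Write the deck after $t_n+u$ shuffles as $\tilde\sigma\sigma_u$, where $\tilde\sigma$ is an independent copy of $\sigma_{t_n}$. Let $g_1,g_2$ be uniform on $H_K$, independent of each other and of the shuffles. The law of $\tilde\sigma\sigma_u$ is within $2C_hK^{-b}/b$ of the law of $g_2\tilde\sigma g_1\sigma_u$.

Now consider
$$\Omega_K=\{g\in S_n:g([K])\cap[K]=\emptyset\}.$$
This set is a single double coset of $H_K$. Indeed, left multiplication can take $(g(1),\dots,g(K))$ to any tuple of distinct positions outside $[K]$, and right multiplication then adjusts the remaining values freely. Its uniform measure is at least $1-K^2/n$.

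Given $\tilde\sigma\in\Omega_K$, the permutation $g_2\tilde\sigma g_1$ is therefore uniform on $\Omega_K$. It follows that
$$
d(t_n+u)\le\frac{2C_hK^{-b}}{b}+\frac{K^2}n+\mathbb P(\sigma_{t_n}\notin\Omega_K). \tag{7.2}
$$

*Step 2: these cards do not return.* Say that a *return* occurs at step $s+1$ if one of the original top $K$ cards moves from the right pile into $[K]$. This requires the card to lie in $\{p+1,\dots,p+K\}$ at time $s$. It also requires $R_K\ge1$ in the next shuffle, which is an independent event of probability at most $\lambda_K/T$.

Fix $h'>0$. For $s\ge h'T$ and $l,\tilde l>p$, Equation 7.1 shows that $\mathbb P(\sigma_s(i)=l)$ and $\mathbb P(\sigma_s(i)=\tilde l)$ differ by at most $C_{h'}/p$. Averaging over $\tilde l$ gives $\mathbb P(\sigma_s(i)=l)\le1/q+C_{h'}/p$. So the probability of a return by time $t_n$ is at most
$$
\frac{\lambda_K}{T}\Big(h'T+1+t_nK^2\big(1/q+C_{h'}/p\big)\Big)=\lambda_Kh'+o(1).
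$$
Since $h'$ is arbitrary, this probability tends to zero.

A card in the left pile never moves up. If there is no return and $\sigma_{t_n}\notin\Omega_K$, then one of the original top $K$ cards has stayed in $[K]$ throughout. Shuffles preserve order within the left pile, so the original top card has stayed in $[K]$ as well. Proposition 4(b) now gives
$$\limsup\mathbb P(\sigma_{t_n}\notin\Omega_K)\le\mathbb P(\zeta_K>t).$$
Letting $n\to\infty$ and then $K\to\infty$ in Equation 7.2, we find $\limsup d(t_n+\lceil hT\rceil)\le\mathbb P(\zeta>t)$. This holds whenever $0<h<t$. Monotonicity of $d$ and continuity of the law of $\zeta$ give the stated limit. That limit is positive for every $t$, which rules out cutoff. ∎

**Example 14** (A thumb twice as fast, continued)**.** For $\alpha=1/3$ and equal piles, $T=n/2$ and $\lambda_k=k(k+1)$. Then $2\zeta$ is the height of Kingman's coalescent. Its known distribution (Tavaré, 1984) and Jacobi's identity give
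$$
\mathbb P(\zeta\le t)=\sum_{k\ge0}(-1)^k(2k+1)e^{-k(k+1)t}=\prod_{k\ge1}\big(1-e^{-2kt}\big)^3 .
$$
Setting $t=2s$ yields the formula in the Introduction. This dealer needs order $n$ shuffles. If the dealer holds the two piles in the opposite hands, then $\alpha=2/3$ and order $\log n$ shuffles suffice.

## 8. Mixing III: cutoff at a vanishing bias

As $\varepsilon\to0$, the top card spends its time on many different scales, and the reduction to finitely many cards no longer applies. We instead estimate $F_t$ sharply near the top, and then use Lemma 10(c) to extend the gain to the whole deck.

**Theorem 15.** *Suppose $\varepsilon\to0$ and $\varepsilon\log n\to\infty$. Then there is cutoff at time $T/\varepsilon\sim(p/q)\,n^\varepsilon/\varepsilon$:*
$$
d(\lfloor sT/\varepsilon\rfloor)\longrightarrow\begin{cases}1,&0<s<1,\\0,&s>1.\end{cases}
$$

*Proof.* The case $s<1$ is Proposition 4(c). Fix $h\in(0,1)$, and put $t_0=\lceil hT/\varepsilon\rceil$ and $t_1=\lceil(1+h)T/\varepsilon\rceil$. We prove that $d(2t_0+t_1)\to0$. Let $A$ be as in Corollary 11. Throughout, both $t_1$ and $e^{1/\varepsilon}$ are $n^{o(1)}$.

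*Step 1: counting cards that avoid the right pile.* Define a chain by $N_0=k$ and $N_{t+1}=L_{N_t}$, using a fresh word at each step and $L_0=0$. Put
$$M_t(k)=\mathbb EN_t,\qquad Q_t(k)=\mathbb E[N_t(N_t-1)].$$
Both are nondecreasing in $k$. We claim that
$$M_{t_1}(k),\ Q_{t_1}(k)\le e^{-h/(2\varepsilon)}\qquad(k\le\sqrt n). \tag{8.1}$$

Let $V$ be the $k$th smallest of $p$ left points and $q-1$ right points. Adding one right point shows that $\mathbb ER_k=q\,\mathbb EV^r$. Adding one left point instead shows that $(p+1)\mathbb EV$ is the mean of $L_k$ for piles of sizes $p+1$ and $q-1$. By Equation 2.2, this mean is at least $k(1-C\omega_k)$.

Since $\omega_k\le n^{-\varepsilon/2}\to0$, Jensen's inequality gives $\mathbb ER_k\ge(1-o(1))k^{1+\varepsilon}/T$, uniformly for $k\le\sqrt n$. In the same range, Lemma 2(b) gives $\mathbb E[R_k(R_k-1)]\le o(1)(k-1)\mathbb ER_k$. Now use $L_k=k-R_k$ and
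$$L_k(L_k-1)=k(k-1)-2(k-1)R_k+R_k(R_k-1).$$
Together with $k^\varepsilon\ge(k(k-1))^{\varepsilon/2}$ and another application of Jensen's inequality, these give
$$
M_{t+1}\le M_t-\frac{\vartheta}{T}M_t^{1+\varepsilon},\qquad Q_{t+1}\le Q_t-\frac{2\vartheta}{T}Q_t^{1+\varepsilon/2},\qquad \vartheta=1-o(1).
$$
While they are finite, $M_t^{-\varepsilon}$ and $Q_t^{-\varepsilon/2}$ therefore increase by at least $\vartheta\varepsilon/T$ at each step. At time $t_1$ both are at least $\vartheta(1+h)>e^{h/2}$. This proves Equation 8.1.

*Step 2: pairs.* By Corollary 11, $x_{t_0}(i,j)\le\varphi(i)+\varphi(j)$, where $\varphi(k)=\min(1,Ce^{A/\varepsilon}/k)$. Lemma 8(d) with $\gamma=1$ gives $\mathbb E[1/k^{(t)}]\le1/k+Ct/n$. Hence
$$\mathbb E\varphi(k^{(t)})\le n^{-1/3}\qquad(k>\sqrt n,\ t\le t_1).$$

For $k\le\sqrt n$, the position exceeds $p$ just after it first reads the letter $\mathsf R$, and from then on the same estimate applies. The probability that it reads only $\mathsf L$ for $t$ steps is at most $M_t(k)/k$. This follows by induction from $\mathbb P(w_k=\mathsf L\mid L_k)\le L_k/k$. Iterating Inequality 4.2, we obtain for $t\le t_1$
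$$
x_{t_0+t}(i,j)\le\sum_{k\in\{i,j\},\ k\le\sqrt n}\frac{M_t(k)}k+2n^{-1/3}. \tag{8.2}
$$

*Step 3: gaps.* Fix $\Delta\in(0,1/4)$, to be chosen in terms of $h$. Put
$$K_1=e^{(A+1)/(\Delta\varepsilon)}=n^{o(1)},\qquad \theta=C\varepsilon K_1^\varepsilon/T.$$
We claim that, for $k<K_1$ and $t\le t_1$,
$$
y_{t_0+t}(k)\le\frac{Q_t(k+1)+\theta tM_t(k+1)}{k(k+1)}+2tn^{-1/3}. \tag{8.3}
$$
At $t=0$ the right side equals $1$. For the induction step, use Inequality 4.3. Given $L_{k+1}=a$ and $R_{k+1}=b$, Equation 2.1 bounds the probabilities of $\mathsf{LL}$ and $\mathsf{LR}$ by
$$\frac{a(a-1)}{k(k+1)}\qquad\text{and}\qquad\frac{rab}{k(k+1)}.$$
The three contributions are as follows.

- On $\mathsf{LL}$ the new gap is $a-1$. By the induction hypothesis, the contribution is at most
$$\frac{Q_{t+1}(k+1)+\theta tM_{t+1}(k+1)}{k(k+1)}+2tn^{-1/3}.$$
- On $\mathsf{RR}$ the new gap exceeds $p$. By Corollary 11, the contribution is at most $n^{-1/3}$.
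- By Equation 8.2, the contribution of $\mathsf{LR}$ is at most
$$\frac{C\varepsilon}{k^2(k+1)}\,\mathbb E[M_t(L_{k+1})R_{k+1}]+n^{-1/3}.$$

In the last expectation, one factor is nondecreasing in $L_{k+1}$ and the other is decreasing. It is therefore at most $M_{t+1}(k+1)\,\mathbb ER_{k+1}$. Equation 2.2 gives $\mathbb ER_{k+1}\le CkK_1^\varepsilon/T$, which completes the proof of Equation 8.3.

*Step 4: the whole deck.* The product $\theta t_1$ is bounded as $n\to\infty$. The error terms $n^{-1/3+o(1)}$ are negligible compared with $e^{-1/\varepsilon}K_1^{-2}$. Equations 8.1–8.3 thus give, for large $n$ and at all levels below $K_1$,
$$F_{t_0+t_1}\le e^{-h/(3\varepsilon)}\,W_{1-\Delta}. \tag{8.4}$$
At all other levels, Corollary 11 gives
$$F_{t_0+t_1}\le Ce^{A/\varepsilon}K_1^{-\Delta}W_{1-\Delta}=Ce^{-1/\varepsilon}W_{1-\Delta}.$$
So Equation 8.4 holds at every state.

The exponent $1-\Delta$ has margin at least $\Delta/3$, and $\gamma_*-(1-\Delta)\le2\Delta$ for large $n$. Apply Lemma 10(c) with $K=(C/(h\Delta))^{1/\varepsilon}$, for which $t_0$ further shuffles suffice. We get
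$$
F_{2t_0+t_1}\le C\exp\Big(\frac1\varepsilon\Big(-\frac h3+2\Delta\log\frac{C}{h\Delta}\Big)\Big)W_{\gamma_*}.
$$
Here $C$ does not depend on $\Delta$, because Proposition 9 is uniform in $\gamma$. We may therefore choose $\Delta$ with $2\Delta\log(C/(h\Delta))\le h/12$. Equation 4.1 then gives
$$d(2t_0+t_1)\le C\varepsilon^{-1}e^{-h/(4\varepsilon)}\to0. \qquad ∎$$

By Theorem 12, $t_{\rm mix}/\log n\to\infty$ exactly when $\varepsilon\log n\to\infty$. Passing to subsequences along which $\varepsilon$ converges, Theorems 13 and 15 cover this entire regime. Within it, cutoff occurs if and only if $\alpha\to1/2$.

## 9. Related work

### 9.1 Card shuffling theory

The model is due to Huang and Guestrin (2010). Its drop rule is the biased urn of Wallenius (1963), and the description by exponential clocks is standard. We know of no earlier analysis of the random walk that it generates.

In the shuffling literature, "biased" usually refers to the cut, with the interleaving still uniform. That model was studied by Fulman (1998), Lalley (2000), and Assaf, Diaconis and Soundararajan (2012). Sellke (2022) proved total variation cutoff for it. Sellke, Shi and Wang (2025) extended cutoff to general pile sizes, which gives the sharp constant in our case $\alpha=1/2$. They identify non-uniform interleaving as the main remaining challenge.

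Among non-uniform interleavings, Jonasson and Morris (2015) proved polylogarithmic bounds for clumpy and dealer shuffles. A recent preprint (OpenAI, 2026) obtains the optimal logarithmic order for the Thorp shuffle on $2^d$ cards. Jiang (2026) gives bounds for a different modification, the adhesive shuffle, which can also mix more slowly than the standard model.

### 9.2 Dynamical systems

Lalley (1999) associated measure-preserving interval maps with riffle shuffles and used their entropy to obtain logarithmic lower bounds. For our shuffle, the branch of that map corresponding to the left pile has the form $x\mapsto x+\text{const}\cdot x^r$. For $r>1$ it has a neutral fixed point, as in the intermittent maps of Pomeau and Manneville (1980) and of Liverani, Saussol and Vaienti (1999). Such points are known to cause slow decay of correlations. Our results concern the joint law of all $n$ cards, and the profile in Theorem 13 comes from discrete effects that the interval map does not record.

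### 9.3 Coupling and drift conditions

Reducing mixing to transpositions is in the spirit of path coupling (Bubley and Dyer, 1997). The interaction between adjacent and distant pairs resembles the inequality of Lasota and Yorke (1973). Combining local contraction, a meeting estimate and a Lyapunov function follows the strategy of Hairer, Mattingly and Scheutzow (2011). We borrow these general ideas, but the proofs above do not rely on their theorems.

## 10. Conclusions

We asked how many biased riffle shuffles are needed to mix a deck. The classical logarithmic answer holds for every fixed bias that makes the upper pile fall faster. In the other direction it holds only while $\frac12-\alpha=O(1/\log n)$. Beyond that threshold, the time for the original top card to escape determines the mixing of the entire deck, including the leading constant and the shape of the convergence.

In the logarithmic regime we have determined only the order of the mixing time. Whether there is cutoff for fixed $\alpha>1/2$, and at what time, remains open. We have also not determined the width of the cutoff window in Theorem 15. Finally, Huang and Guestrin suggest letting $\alpha$ depend on the number of cards already dropped. The cancellation behind Lemma 5 is available for any interleaving distribution, so the same approach may extend to those models.

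## Appendix A. Remaining proofs

### A.1 Proof of Lemma 2

Exchanging the two letters turns the word with parameters $(p,q,r)$ into the word with parameters $(q,p,1/r)$. It therefore suffices to prove the assertions for $r\ge1$.

Let $i<j$, let $w$ have $w_i=\mathsf L$ and $w_j=\mathsf R$, and let $\tilde w$ be obtained by exchanging these letters. By Equation 2.1,
$$\frac{m(\tilde w)}{m(w)}=\prod_{l=i}^{j-1}\Big(1+\frac{r-1}{D_l}\Big)^{-1},$$
where $D_l$ is computed for $w$. We have $l\le D_l\le rl$, and $1+a/l\ge(1+1/l)^a$ for $a\in[0,1]$. Hence
$$
\Big(\frac{i}{ej}\Big)^{r-1}\le\frac{m(\tilde w)}{m(w)}\le\Big(\frac ij\Big)^{1-1/r}. \tag{A.1}
$$

Call a position *free* if it exceeds $\delta_0n$, differs from $k$, and is not involved in $E$. In both parts of the lemma, every word has at least $\delta_0n$ free positions carrying each letter.

Take a word in $E$ with a given letter at $k$, and exchange that letter with the opposite letter at a free position. The new word lies in $E$, and each new word arises in at most $n$ ways. So if every such exchange multiplies the probability by at least $\theta$, the conditional odds in favor of the opposite letter are at least $\delta_0\theta$. Equation A.1 supplies the following values.

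- To change $\mathsf L$ into $\mathsf R$ at $k$, we may take $\theta=(k/(en))^{r-1}$.
- To change $\mathsf R$ into $\mathsf L$, we may take $\theta=(\delta_0/e)^{r-1}$.
- In part (b), all free positions exceed $k$. To change $\mathsf R$ into $\mathsf L$, we may then take $\theta=(\delta_0n/K)^{1-1/r}$.

The first two give (a), and the third gives (b). ∎

### A.2 Proof of Lemma 6

By Lemma 2(a), $w_i=w_j=\mathsf R$ with probability at least $c\omega_i^2$. In that case $p<i'<j'$.

Now suppose $p<i<j$. Then $w_i=w_j=\mathsf R$ with probability at least $c$. On this event, $j'-i'-1$ counts the letters $\mathsf R$ strictly between $i$ and $j$. By Lemma 2(a), its conditional mean is at most $(1-c_4)(j-i-1)$ for some constant $c_4>0$. By Markov's inequality,
$$j'-i'-1\le(1-c_4/2)(j-i-1)$$
with conditional probability at least $c_4/2$.

Choose $J$ with $(1-c_4/2)^{J-1}\le\delta_1/2$. For large $n$, the first step followed by $J-1$ such contractions implies $G$. ∎

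### A.3 Proof of Lemma 8

Let $k\le\delta n\le\delta_0n$. By Lemma 2(b), each of the first $k$ letters is $\mathsf L$ with probability at least
$$s=\big(1+C\delta^{1-1/r}\big)^{-1},$$
conditionally on any of the others. Given $w_k$, the count $L_k$ therefore stochastically dominates $N\sim\mathrm{Binomial}(k-1,s)$. The function $v(j)$ is a constant multiple of $\int_0^1(1-u)^{j-1}u^{\gamma-1}\,du$, and
$$
\mathbb E\int_0^1(1-u)^Nu^{\gamma-1}du=\int_0^1(1-su)^{k-1}u^{\gamma-1}du\le s^{-\gamma}\int_0^1(1-u)^{k-1}u^{\gamma-1}du .
$$
Thus
$$\mathbb E[v(L_k+1)\mid w_k]\le s^{-\gamma}v(k). \tag{A.2}$$
We have $s\ge s_0:=1/(1+C)$, so this proves (b). It also proves (c), because $L_k\ge L_{\lfloor\delta n\rfloor}$ for $k>\delta n$.

For (a), put $\beta=\gamma-1$ and condition on $L_k=a$ and $R_k=b$. The identity $(j-1)v(j-1)=jv(j)+\beta v(j)$ gives, for $a\ge1$,
$$
av(a)=kv(k)+\beta\sum_{j=a+1}^kv(j)\le kv(k)+\beta b\,\hat v .
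$$
Here $\hat v=v(k)$ if $\beta\le0$, and $\hat v=v(a+1)$ if $\beta>0$. The inequality also holds for $a=0$ if its left side is read as zero. Dividing by $D_k=k+\varepsilon b$ and using Equation 2.1, we get
$$
\mathbb E[v(L_k)\mathbf 1_{w_k=\mathsf L}\mid L_k=a]\le v(k)+\frac b{D_k}\big(\beta\hat v-\varepsilon v(k)\big).
$$
Since $b/D_k=\mathbb P(w_k=\mathsf R\mid L_k=a)/r$, averaging gives
$$
\mathbb E[v(L_k);\,w_k=\mathsf L]\le v(k)+\frac{\pi_k}r\Big(\beta\,\mathbb E[\hat v\mid w_k=\mathsf R]-\varepsilon v(k)\Big).
$$
Recall that $\mu=(\varepsilon-\beta)/(2r)$. If $\beta\le0$, part (a) follows at once. If $\beta>0$, then by Equation A.2 it suffices to have
$$\beta\big(s^{-\gamma}-\tfrac12\big)\le\varepsilon/2 .$$
For $r\le3/2$ we have $\beta\le\chi\varepsilon$ and $\gamma\le3/2$, so any $\chi\le s_0^{3/2}/2$ works. For $r>3/2$ we have $\beta\le\varepsilon-1/4$ and $s^{-1}\le1+C\delta^{1/3}$. A small $\delta$ then gives $s^{-\gamma}\le1+1/(8\Lambda)$, which suffices.

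For (d), a position that reads $\mathsf R$ moves beyond $p$, where $v\le C$. Combine this with (a) and $\pi_k\ge c\omega_k$ when $k\le\delta n$, and with (c) otherwise. We obtain
$$\mathbb Ev(k')\le(1-c\mu\omega_k)v(k)+C$$
for every $k$. Use this bound for the first step, and its consequence $\mathbb Ev(k')\le v(k)+C$ for the remaining steps. ∎

## References

Assaf, S., Diaconis, P. and Soundararajan, K. (2012). Riffle shuffles with biased cuts. *FPSAC 2012, DMTCS Proceedings*, 445–456.

Bayer, D. and Diaconis, P. (1992). Trailing the dovetail shuffle to its lair. *Annals of Applied Probability* 2, 294–313.

Bubley, R. and Dyer, M. (1997). Path coupling: a technique for proving rapid mixing in Markov chains. *Proceedings of FOCS 1997*.

Fulman, J. (1998). The combinatorics of biased riffle shuffles. *Combinatorica* 18.

Hairer, M., Mattingly, J. C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields* 149.

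Huang, J. and Guestrin, C. (2010). Uncovering the riffled independence structure of rankings. arXiv:1006.1328.

Jiang, Y. (2026). Adhesive riffle shuffles: one-parameter models and mixing bounds. arXiv:2611.02092.

Jonasson, J. and Morris, B. (2015). Rapid mixing of dealer shuffles and clumpy shuffles. *Electronic Communications in Probability* 20.

Lalley, S. P. (1999). Riffle shuffles and their associated dynamical systems. *Journal of Theoretical Probability* 12.

Lalley, S. P. (2000). On the rate of mixing for $p$-shuffles. *Annals of Applied Probability* 10.

Lasota, A. and Yorke, J. A. (1973). On the existence of invariant measures for piecewise monotonic transformations. *Transactions of the American Mathematical Society* 186.

Liverani, C., Saussol, B. and Vaienti, S. (1999). A probabilistic approach to intermittency. *Ergodic Theory and Dynamical Systems* 19.

OpenAI (2026). Optimal-order mixing of the Thorp shuffle. Preprint, github.com/openai/math.

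Pomeau, Y. and Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. *Communications in Mathematical Physics* 74.

Sellke, M. (2022). Cutoff for the asymmetric riffle shuffle. *Annals of Probability* 50. arXiv:2103.05068.

Sellke, M., Shi, J. and Wang, J. (2025). Universality of cutoff for riffle shuffling. arXiv:2510.22783.

Tavaré, S. (1984). Line-of-descent and genealogical processes, and their applications in population genetics models. *Theoretical Population Biology* 26.

Wallenius, K. T. (1963). *Biased sampling: the noncentral hypergeometric probability distribution.* Ph.D. thesis, Stanford University.
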